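\documentclass[pra,aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\>{\rangle}
\def\<{\langle}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotically optimal quantum metrology with cyclic burst erasures of unknown length using classical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A burst erasure removes a run of consecutive qubits from a quantum sensor.
If the burst were known in advance, the $\ell$ surviving qubits could reach their Heisenberg limit, a quantum Fisher information of $4\ell^2$.
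We ask what fraction of this limit a single probe state on a ring of $n$ qubits can guarantee for every cyclic burst of length at most $t$.
We show that the best fraction is $(1+o(1))\pi^2/(8\Lambda)$ as $\Lambda=\ln\frac{n}{n-t}$ tends to infinity.
The upper bound follows from a sum rule, with sharp constant $\pi^2/2$, that the intervals of every $n$-qubit state obey.
The lower bound is attained by uniform superpositions over nonlinear binary codes.
Nonlinearity is necessary: no stabilizer state, and hence no probe state from a linear code, guarantees a fraction above $4/\Lambda^2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Entangled qubits can sense a classical field far more precisely than independent ones, but the loss of qubits can remove this advantage. One way to protect it without active error correction is to choose a probe state whose surviving part is still a good sensor.

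Ouyang and Rengaswamy \cite{OR} proposed using the uniform superposition over a classical code for this purpose. They bounded its quantum Fisher information (QFI) after erasures in terms of shortened codes. They also showed that ``boosting'' a suitable fixed code, by concatenating it with long repetition codes, keeps the QFI quadratic in the number $n$ of qubits after a burst erasure of length linear in $n$. A fuller study of bursts was left for future work.

Much of the other work on erasures concerns losses with no spatial structure. Independent losses at a constant rate limit the QFI to $O(n)$ \cite{Escher,DKG}, and partitions into GHZ blocks have been optimized for that regime \cite{Zang}. Symmetric states \cite{Oszmaniec,OSM} and covariant codes \cite{Lin} keep a quantum advantage after a few erasures. Closer to our setting, Chen, Murciano, Sala and Alicea \cite{Chen} studied sensing when only a contiguous segment of a spin chain remains accessible. They found that the critical Ising state is more robust than the GHZ state, although its QFI grows only with exponent $7/4$ even without loss. Ferro and Fagotti \cite{Ferro} studied the QFI of such segments in and out of equilibrium.

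In this paper we determine how far robustness to bursts can be pushed when the qubits lie on a ring and the burst may erase most of them. Ideally, the QFI would be quadratic in the number of survivors, with a fixed constant, whatever the position and length of the burst. We prove that no quantum state achieves this, find the unavoidable loss with its leading constant, and show that probe states from classical codes lose no more to leading order.

\subsection{Field-sensing with the qubits that survive a burst}

The qubits $1,\dots,n$ lie on a ring and are prepared in a state $\rho$. An \emph{interval} is a nonempty set $\{p,p+1,\dots,q\}\subseteq\{1,\dots,n\}$, and an \emph{arc} is a nonempty set of cyclically consecutive qubits. A cyclic burst of length at most $t<n$ leaves an arc $W$ with $|W|\ge n-t$. The arc is unknown when $\rho$ is prepared and known at the time of measurement.

The field acts on the survivors as $e^{-i\theta H_W}$, where $H_W=\sum_{j\in W}Z_j$. We write $Q_\rho(W)$, or just $Q(W)$, for the QFI of the reduced state on $W$ with respect to $\theta$. By the quantum Cram\'er-Rao bound \cite{BC}, $1/Q(W)$ is the least variance of a locally unbiased estimator of $\theta$. The largest possible value of $Q(W)$ is $4|W|^2$, attained by a GHZ state on $W$. We therefore define the \emph{efficiency} of $\rho$, together with a parameter that measures the range of possible lengths of $W$, by
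\begin{align}
\eta_t(\rho)=\min_{\substack{W\text{ an arc}\\ |W|\ge n-t}}\frac{Q_\rho(W)}{4|W|^2},
\qquad
\Lambda=\ln\frac{n}{n-t}.
\end{align}
Thus $1/\eta_t$ is the worst-case factor in variance that one pays for not knowing the burst in advance.

\subsection{Bounds on the quantum Fisher information}

We will also use chains of finite-dimensional sites, where site $j$ has a Hermitian generator $g_j$ that is diagonal in the computational basis and $H_W=\sum_{j\in W}g_j$. With $\<\cdot\>$ denoting expectation in the probe state, the QFI has the variational form \cite{Mac}
\begin{align}
Q(W)=\max_M\ \bigl(2\<i[H_W,M]\>-\<M^2\>\bigr),\label{eq:var}
\end{align}
where $M$ ranges over Hermitian operators on $W$. Indeed, if $L$ is the symmetric logarithmic derivative, the expression in parentheses equals $\<L^2\>-\<(M-L)^2\>$. We need three standard consequences. The second is the purification bound of \cite{FI,Escher}; see also \cite{Faist}.

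\begin{lemma}\label{lem:basic}
For every state and every set $W$ of sites, the following hold.
\begin{enumerate}
\item[(a)] $Q(W)\le Q(W')$ whenever $W\subseteq W'$. Also, $Q(W)\ge|\<[H_W,M]\>|^2/\<M^2\>$ for every Hermitian $M$ on $W$ with $\<M^2\>>0$.
\item[(b)] If $G-H_W$ is Hermitian and acts only outside $W$, then $Q(W)\le4\<G^2\>$.
\item[(c)] Suppose that a measurement with diagonal projectors $\Pi_f$ on $W$ leaves the state $\rho_f$ with probability $p_f$. Then $Q(W)\ge\sum_fp_fQ_{\rho_f}(W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $[H_{W'},M]=[H_W,M]$, and optimize \eqref{eq:var} over multiples of $M$. For (b), we have $|\<[H_W,M]\>|=|\<[G,M]\>|\le2\sqrt{\<G^2\>\<M^2\>}$. For (c), let $M_f$ be optimal for $\rho_f$ and take $M=\sum_f\Pi_fM_f\Pi_f$. Then $[H_W,M]=\sum_f\Pi_f[H_W,M_f]\Pi_f$ and $M^2\le\sum_f\Pi_fM_f^2\Pi_f$.
\end{proof}

\subsection{Labelled codes and their probe states}

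As in \cite{OR}, the probe state of a nonempty, possibly nonlinear, code $C\subseteq\{0,1\}^n$ is
\begin{align}
|\psi_C\>=\frac1{\sqrt{|C|}}\sum_{x\in C}|x\>.
\end{align}
Our outer codes have larger alphabets. A \emph{labelled code} of length $m$ is a nonempty set $D\subseteq\Sigma^m$, with $\Sigma$ finite, together with label functions $g_1,\dots,g_m\colon\Sigma\to\mathbb R$. Its probe state is the uniform superposition $|\psi_D\>$, and the generator of site $j$ is the diagonal operator with entries $g_j$. We write $Q_D(V)$ for the QFI of a set $V$ of sites. Multiplying all labels by $s$ multiplies $Q_D$ by $s^2$.

We call $D$ \emph{normalized} if a uniformly random codeword $x$ has $\E g_j(x_j)=0$ and $\E g_j(x_j)^2\le1$ for every $j$. We call it \emph{bounded} if all labels lie in $[-1,1]$.

\subsection{The main result and its implications}

Our main result is that
\begin{align}
\max_\rho\eta_t(\rho)=(1+o(1))\,\frac{\pi^2}{8\Lambda}\qquad\text{as }\Lambda\to\infty,\label{eq:main}
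\end{align}
and that the same formula holds when the maximum is taken only over the states $|\psi_C\>$ of binary codes. The error term is uniform in $n$ and $t$. For bursts of unrestricted length, the optimal efficiency is therefore asymptotic to $\pi^2/(8\ln n)$. The formula also covers bursts of length up to $\beta n$ in the limit $\beta\to1$.

The upper bound comes from an inequality that holds for every $n$ and every state:
\begin{align}
\sum_{W\text{ an interval}}\frac{Q(W)}{|W|(|W|+1)(|W|+2)}\le\frac{\pi^2}{2}\,n.\label{eq:sumrule}
\end{align}
This sum rule does not use the ring geometry, and its constant cannot be lowered. It shows that the different length scales of a chain share one fixed budget of QFI.

For stabilizer states the constant $\pi^2/2$ drops to $2$, and the efficiency is at most $4/\Lambda^2$. So the general family of probe states in \cite{OR} contains asymptotically optimal probes, while its linear members, including all boosted CSS states, miss the optimum by an unbounded factor.

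The paper is organized as follows. Section \ref{sec:bounds} starts with an example and then proves the sum rule and the upper bound in \eqref{eq:main}. Section \ref{sec:code} constructs the matching codes. Section \ref{sec:examples} treats stabilizer states and bursts of known length. Section \ref{sec:discussions} states the limitations of our results and some open problems.

\section{Bounds on the QFI after burst erasures}\label{sec:bounds}

\subsection{Example: A probe state from repetition codes}

Let $r$ divide $n$, and boost the code $\{0,1\}^{n/r}$ with repetition codes of length $r$. The probe state is a product of GHZ states on consecutive blocks of $r$ qubits. Each block inside $W$ contributes $4r^2$ to $Q(W)$, and each damaged block contributes nothing. Averaged over the arcs of length $\ell<n$, the QFI is $4r(\ell-r+1)_+$, where $y_+=\max\{y,0\}$.

For large $r$, this is about a quarter of $4\ell^2$ at $\ell=2r$. The fraction is zero for $\ell<r$ and decays like $r/\ell$ for $\ell\gg r$. One repetition length thus serves one scale, whereas the surviving arc can have any of about $\Lambda$ different scales.

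\subsection{Sums over intervals for a general probe state}

We identify site $j$ with the segment $[j-1,j]$ of the real line, and put
\begin{align}
w_\ell=\frac1{\ell(\ell+1)(\ell+2)}.
\end{align}
These weights behave well under rescaling. If $I$ and $I'$ are segments of length $r$, and $I'$ lies to the right of $I$ with a gap $\ell r$ between them, then
\begin{align}
\int_I da\int_{I'}\frac{db}{(b-a)^3}=\frac1{2r}\left(\frac1\ell-\frac2{\ell+1}+\frac1{\ell+2}\right)=\frac{w_\ell}{r}.\label{eq:weights}
\end{align}

We use the Fourier transform $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ and, for $R>0$, the two integrable functions
\begin{align}
u_R(x)=\sqrt{(R^2-x^2)_+},\qquad
v_R(x)=\begin{cases}1,&|x|<R,\\ 1-|x|/\sqrt{x^2-R^2},&|x|>R.\end{cases}
\end{align}
In terms of the Bessel function $J_1$, we have the classical identities \cite{Watson}
\begin{align}
\hat u_R(\omega)=\frac{\pi RJ_1(R|\omega|)}{|\omega|},\qquad
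\hat v_R(\omega)=\pi RJ_1(R|\omega|),\qquad
\int_0^\infty J_1(y)^2\,\frac{dy}y=\frac12.\label{eq:bessel}
\end{align}
The first is Poisson's integral, and the third is a Weber-Schafheitlin integral. The second follows from $\int_0^\infty e^{-p\omega}J_1(\omega)d\omega=1-p/\sqrt{1+p^2}$ by letting $p$ approach the imaginary axis and taking real parts.

The first two identities say that $v_R$ is the half-Laplacian of $u_R$, a relation known from the exit time of the Cauchy process \cite{Getoor}. We use $v_R$ for the upper bound and $u_R$ for the lower bound.

\subsection{Upper bounds using a sum rule}

\begin{theorem}[Sum rule]\label{thm:sumrule}
Every state of $n$ qubits satisfies $\sum_Ww_{|W|}Q(W)\le\pi^2n/2$, where the sum runs over all intervals $W\subseteq\{1,\dots,n\}$.
\end{theorem}
\begin{proof}
For real $a<b$, put $s=(a+b)/2$ and $R=(b-a)/2$, and define
\begin{align}
G_{a,b}=\sum_{j=1}^nZ_j\int_{j-1}^jv_R(s-x)\,dx.
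\end{align}
Let $W=\{p,\dots,q\}$, and let $(a,b)$ lie in the square $(p-2,p-1)\times(q,q+1)$. Then $Z_j$ has coefficient $1$ for every $j\in W$, so Lemma \ref{lem:basic}(b) gives $Q(W)\le4\<G_{a,b}^2\>$.

The squares of different intervals are disjoint. By \eqref{eq:weights}, the square of $W$ has mass $w_{|W|}$ under the measure $(b-a)^{-3}da\,db=ds\,dR/(4R^3)$. Hence
\begin{align}
\sum_Ww_{|W|}Q(W)\le\int_0^\infty\frac{dR}{R^3}\int_{\mathbb R}ds\,\<G_{s-R,s+R}^2\>.\label{eq:integral}
\end{align}
Every $G_{a,b}$ is diagonal, so it suffices to evaluate the right side on a computational basis state. Let $z(x)$ equal the eigenvalue of $Z_j$ on $[j-1,j)$ and vanish outside $[0,n)$. Then $\|z\|_2^2=n$, and $G_{s-R,s+R}$ has eigenvalue $(v_R*z)(s)$. By Plancherel's theorem and \eqref{eq:bessel}, the right side of \eqref{eq:integral} is
\begin{align*}
\frac1{2\pi}\int_{\mathbb R}d\omega\,|\hat z(\omega)|^2\int_0^\infty\pi^2J_1(R|\omega|)^2\,\frac{dR}R=\frac{\pi^2}2\|z\|_2^2=\frac{\pi^2}2n.\tag*{\qedhere}
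\end{align*}
\end{proof}

The last step is the Plancherel identity of the continuous wavelet transform \cite{Daubechies}, for a wavelet that is constant on the surviving interval.

\begin{corollary}\label{cor:upper}
If $\Lambda>3$, then every state satisfies
\begin{align}
\eta_t(\rho)\le\frac{1}{4n(\Lambda-3)}\sum_{W\text{ an interval}}w_{|W|}Q_\rho(W)\le\frac{\pi^2}{8(\Lambda-3)}.
\end{align}
\end{corollary}
\begin{proof}
There are $n-\ell+1$ intervals of length $\ell$, and $\ell^2w_\ell\ge1/(\ell+5)$ for $\ell\ge1$. Hence
\begin{align*}
\sum_Ww_{|W|}Q(W)\ge4\eta_t\sum_{\ell=n-t}^n\frac{n-\ell+1}{\ell+5}
\ge4\eta_tn\left(\ln\frac{n+6}{n-t+5}-1\right)\ge4\eta_tn(\Lambda-3),
\end{align*}
because $n-t+5\le6(n-t)$ and $\ln6<2$.
\end{proof}

\begin{remark}
Both bounds hold when noiseless ancillas are available, since these are surviving sites with zero generator. For a translation-invariant state of an infinite chain, let $Q_\ell$ be the QFI of $\ell$ consecutive qubits. Dividing the sum rule by $n$ and letting $n\to\infty$ gives $\sum_\ell w_\ell Q_\ell\le\pi^2/2$. In particular, no such state has $Q_\ell=\Omega(\ell^2/\ln\ell)$.
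\end{remark}

\section{An asymptotically optimal code}\label{sec:code}

The lower bounds of \cite{OR} assume that the shortened codes are disjoint, which means that the surviving bits determine the codeword. We cannot assume this for all cyclic bursts of a length $t\ge n/2$. Each such burst contains an arc of length $n-t$, so the erased bits would also determine the codeword. The surviving state would then be diagonal and have zero QFI. We work with \eqref{eq:var} instead, and track the following quantity.

\begin{definition}
An interval is \emph{interior} to $\{1,\dots,m\}$ if it contains neither $1$ nor $m$. The \emph{score} of a labelled code $D$ of length $m$ is
\begin{align}
S(D)=\frac1m\sum_{V\text{ interior}}w_{|V|}Q_D(V).
\end{align}
\end{definition}

The construction has three steps. We first find a normalized code with score close to $\pi^2/2$. We then make its labels bounded, so that a block of qubits can realize them. Finally, we boost it with many repetition lengths in superposition, which turns the score into a guarantee for each arc.

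\subsection{An outer code from a Gaussian state}

We would like to use a Gaussian wavefunction, but all nonzero amplitudes of a code state are equal. Unequal amplitudes can be simulated by attaching a varying number of auxiliary strings to each word. The difficulty is that erased auxiliary symbols may reveal information about the surviving sites. The next lemma avoids this by using auxiliary symbols that local unitaries can almost disentangle.

\begin{lemma}\label{lem:flatten}
Let finitely many bits $z_\mu$ be distributed among $m$ sites. Let $|\phi\>$ have positive amplitudes with $\phi(z)^2\propto\prod_{\mu<\nu}\lambda_{\mu\nu}^{z_\mu\oplus z_\nu}$, where all $\lambda_{\mu\nu}>0$. Let each generator $g_j$ be a real function of the bits at site $j$ that changes sign when they are all flipped. Then for every $\eps>0$ there is a labelled code $D$ of length $m$ such that, for all sites $j$ and all sets $V$ of sites,
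\begin{align}
\E g_j=0,\qquad \E g_j^2\le\<\phi|g_j^2|\phi\>+\eps,\qquad Q_D(V)\ge Q_\phi(V)-\eps.
\end{align}
\end{lemma}
\begin{proof}
For a prime $q$, let $F$ be the incidence matrix of the projective plane of order $q$. It is a $d\times d$ zero-one matrix with $d=q^2+q+1$. It has $d(q+1)$ ones, and $F^TF$ is $qI$ plus the all-ones matrix. All its singular values are therefore at least $\sqrt q$, so the orthogonal factor $O$ in its polar decomposition satisfies $\operatorname{Tr}(O^TF)\ge d\sqrt q$.

For a matrix $X$, let $|X\>$ be the unit vector proportional to $\sum_{y,y'}X_{yy'}|y,y'\>$. Put $F_{00}=F_{11}=I$, $F_{10}=F$ and $F_{01}=F^T$. For $a,b\in\{0,1\}$, the matrix $F_{ab}$ has $d(q+1)^{a\oplus b}$ ones. Since $(O^a\otimes O^b)|I\>=|O^a(O^T)^b\>$, we also have
\begin{align}
\<F_{ab}|(O^a\otimes O^b)|I\>\ge\sqrt{q/(q+1)}.\label{eq:overlap}
\end{align}

For each pair $\mu<\nu$, choose two primes $q,q'$. Add a symbol $y$ to the site of $z_\mu$ and a symbol $y'$ to the site of $z_\nu$, and require that entry $(y,y')$ of $F_{z_\mu,z_\nu}$ be one, using the prime $q$. Add a second pair of symbols constrained in the same way by $F_{z_\mu,1-z_\nu}$, using the prime $q'$. Let $D$ consist of all assignments that satisfy these constraints. Its labels are the given functions of the bits $z$.

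In a uniformly random codeword, $z$ has probability proportional to
\begin{align}
\prod_{\mu<\nu}\left(\frac{q_{\mu\nu}+1}{q'_{\mu\nu}+1}\right)^{z_\mu\oplus z_\nu}.
\end{align}
This distribution is invariant under flipping all bits, so $\E g_j=0$. By the prime number theorem, we can let all primes tend to infinity so that the ratios tend to the numbers $\lambda_{\mu\nu}$. The distribution of $z$ then tends to $\phi(z)^2$, which gives the bound on $\E g_j^2$.

Let $U$ apply the factors $O^a$ and $O^b$ in \eqref{eq:overlap}, each controlled by the corresponding bit. Then $U=\bigotimes_jU_j$, where $U_j$ acts on site $j$ and commutes with $g_j$. The number of pairs is fixed, so \eqref{eq:overlap} shows that the distance between $|\psi_D\>$ and $U(|\phi\>\otimes|I\>\otimes\dots\otimes|I\>)$ tends to zero.

Let $M$ be optimal in \eqref{eq:var} for $Q_\phi(V)$. Its conjugate by $\bigotimes_{j\in V}U_j$ acts on $V$, and on the latter state it gives the value $Q_\phi(V)$. Neither its norm nor that of $H_V$ depends on the primes. Hence $\liminf Q_D(V)\ge Q_\phi(V)$.
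\end{proof}

We apply this to a Gaussian state with logarithmic correlations.

\begin{lemma}\label{lem:gauss}
For every $\eps>0$ there is a normalized labelled code $D$ with $S(D)>\pi^2/2-\eps$.
\end{lemma}
\begin{proof}
Let $\kappa(\omega)=\frac2\pi\sum_{k\ge1}(1-\cos k\omega)/k^2$. This function is $2\pi$-periodic and equals $|\omega|-\omega^2/(2\pi)$ on $[-\pi,\pi]$, so $\kappa(\omega)\le|\omega|$ for all real $\omega$. Extend each $c\in\mathbb R^m$ by zeros, and define a positive definite $m\times m$ matrix $A$ by
\begin{align}
c^TAc=\frac1\pi\sum_{k\ge1}\sum_{j\in\mathbb Z}\frac{(c_{j+k}-c_j)^2}{k^2}+\frac{\|c\|^2}m
=\frac1{2\pi}\int_{-\pi}^\pi\Bigl(\kappa(\omega)+\frac1m\Bigr)\Bigl|\sum_jc_je^{-ij\omega}\Bigr|^2d\omega.\label{eq:A}
\end{align}
Fourier inversion and the Cauchy-Schwarz inequality give $c_j^2\le\sigma^2c^TAc$, where
\begin{align}
\sigma^2=\frac1\pi\int_0^\pi\frac{d\omega}{\kappa(\omega)+1/m}=\frac{\ln m}\pi+O(1).\label{eq:sigma}
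\end{align}
The estimate holds because the integrand differs from $1/(\omega+1/m)$ by at most $1/\pi$. It follows that $(A^{-1})_{jj}\le\sigma^2$ for every $j$.

Let $V$ be an interval of length $\ell=2R$ whose segment has midpoint $s$. Put $c_j=\int_{j-1}^ju_R(x-s)dx$. This vector is supported on $V$, and it satisfies $0\le c_j\le R$ and $\sum_jc_j=\pi R^2/2$. Jensen's inequality gives $\sum_j(c_{j+k}-c_j)^2\le\|u_R(\cdot+k)-u_R\|_2^2$. So by \eqref{eq:bessel}, the term with the double sum in \eqref{eq:A} is at most
\begin{align}
\frac1{2\pi}\int_{\mathbb R}\kappa(\omega)|\hat u_R(\omega)|^2d\omega\le\frac1{2\pi}\int_{\mathbb R}|\omega|\,|\hat u_R(\omega)|^2d\omega=\frac{\pi R^2}2.
\end{align}
Also $\|c\|^2\le R\sum_jc_j$. Thus $c^TAc\le(1+R/m)\pi R^2/2$, and
\begin{align}
\frac{4(\sum_jc_j)^2}{c^TAc}\ge\frac{\pi\ell^2}2\Bigl(1-\frac\ell m\Bigr).\label{eq:trial}
\end{align}

Now give each site $K$ bits, put $\Delta=2^{-K/2}$, and let $x_j=\Delta\sum_{k=0}^{K-1}2^k(z_{j,k}-\frac12)$. The variable $x_j$ ranges over a symmetric grid with spacing $\Delta$ and width about $1/\Delta$. Let $\phi(x)\propto\exp(-x^TAx/4)$ on this grid, with generators $g_j=x_j/\sigma$. Since $(z-\frac12)(z'-\frac12)=\frac14-\frac12(z\oplus z')$ for bits $z,z'$, this state satisfies the hypotheses of Lemma \ref{lem:flatten}.

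Let $(T_jf)(x)=f(x+\Delta e_j)$, where $f$ is taken to be zero off the grid. The operator $M=\sum_jc_j(T_j-T_j^\dagger)/(2i\Delta)$ is Hermitian and acts on $V$. Fix $m$ and let $K\to\infty$. By Taylor's theorem, $M\phi-\frac i2(c^TAx)\phi$ tends to zero in norm; the boundary terms are exponentially small in $\Delta^{-2}$. The second moments of $x$ are Riemann sums that tend to the entries of $A^{-1}$. Therefore
\begin{align}
\<g_j^2\>\to\frac{(A^{-1})_{jj}}{\sigma^2}\le1,\qquad
\<M^2\>\to\frac{c^TAc}4,\qquad
|\<[H_V,M]\>|\to\frac1\sigma\sum_jc_j.
\end{align}
By Lemma \ref{lem:basic}(a) and \eqref{eq:trial}, $\liminf Q_\phi(V)\ge\pi\ell^2(1-\ell/m)/(2\sigma^2)$.

Apply Lemma \ref{lem:flatten}, and rescale the labels by a factor arbitrarily close to $1$. This gives normalized codes whose scores are, up to an arbitrarily small error, at least
\begin{align}
\frac\pi{2\sigma^2}\sum_{\ell=1}^{m-2}\frac{m-1-\ell}m\Bigl(1-\frac\ell m\Bigr)\ell^2w_\ell=\frac\pi{2\sigma^2}\bigl(\ln m+O(1)\bigr).
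\end{align}
By \eqref{eq:sigma}, this tends to $\pi^2/2$ as $m\to\infty$.
\end{proof}

\subsection{Bounded labels using a tree of codes}

The labels in Lemma \ref{lem:gauss} have variance at most one, but the average of $Z$ over a block of qubits must lie in $[-1,1]$. To pass from the first constraint to the second, we add up many small independent labels and stop when the sum comes near $\pm1$. Stopped random walks are used in a similar way to round semidefinite programs \cite{Sticky}. Here each step of the walk acts on a different length scale, and \eqref{eq:weights} makes the contributions of the steps add up.

\begin{lemma}[Tree lemma]\label{lem:tree}
Let $D$ be a normalized labelled code with $S(D)>0$, and let $0<\eps<1$. Then there is a bounded labelled code $D'$ with $S(D')\ge(1-\eps)^3S(D)$.
\end{lemma}
\begin{proof}
Let $m$ be the length of $D$. Put $\delta=\eps/\max_{j,x}|g_j(x)|$, and choose an integer $K\ge1/(\eps\delta^2)$. The sites of $D'$ are the $m^K$ leaves of the ordered $m$-ary tree of depth $K$, read from left to right.

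Assign an arbitrary codeword $x^\nu\in D$ to each internal node $\nu$, and write the symbol $x^\nu_j$ on the edge from $\nu$ to its $j$th child $\nu j$. The symbol of a leaf is the list of the $K$ symbols on its path from the root. The resulting words form $D'$. Thus $|\psi_{D'}\>$ is a tensor product over the internal nodes. The factor of $\nu$ is $|\psi_D\>$ with each symbol repeated $r_\nu$ times, where $r_\nu$ is the number of leaves below one child of $\nu$.

Set $\mu(\mathrm{root})=0$. Call a node $\nu$ \emph{active} if $|\mu(\nu)|\le1-\eps$, and put
\begin{align}
\mu(\nu j)=\begin{cases}\mu(\nu)+\delta g_j(x_j^\nu),&\nu\text{ active},\\ \mu(\nu),&\text{otherwise}.\end{cases}
\end{align}
The label of a leaf is its value of $\mu$. This is a function of the leaf's symbol and lies in $[-1,1]$.

For a uniformly random codeword, let $p_\nu$ be the probability that $\nu$ is active. Fix a path $\nu_0,\dots,\nu_K$ from the root to a leaf, and put $T=\delta^2\sum_{k<K}p_{\nu_k}$. Since $D$ is normalized, $\mu$ is a martingale along the path and $\E\mu(\nu_K)^2\le T$. The numbers $p_{\nu_k}$ do not increase with $k$, so $p_{\nu_K}\le T/(K\delta^2)\le\eps T$. An inactive leaf has $\mu^2>(1-\eps)^2$, and so $T\ge(1-\eps)^2(1-\eps T)$. Whether or not $T\le1$, it follows that
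\begin{align}
T\ge(1-\eps)^3.\label{eq:T}
\end{align}

Next, let $\nu$ be an internal node and let $V$ be an interior interval of its children. We claim that every set $W$ containing all leaves below $V$ satisfies
\begin{align}
Q_{D'}(W)\ge p_\nu\,\delta^2r_\nu^2\,Q_D(V).\label{eq:node}
\end{align}
By Lemma \ref{lem:basic}(a), we may take $W$ to be exactly this set of leaves. On one leaf of $W$, measure the symbols on the path from the root to $\nu$. This fixes $\mu(\nu)$ and does not disturb the factors of $\nu$ and its descendants.

Suppose that the outcome makes $\nu$ active. Let $M$ be optimal for $Q_D(V)$, and let it act on the factor of $\nu$ through the repetition isometries. It then acts only on $W$. The state is a product over nodes, so in $\<[H_W,M]\>$ we may average $H_W$ over all other factors. By the martingale property, this average is
\begin{align}
r_\nu\sum_{j\in V}\mu(\nu j)=r_\nu|V|\mu(\nu)+\delta r_\nu\sum_{j\in V}g_j(x_j^\nu).
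\end{align}
Using $\delta r_\nu M$ in \eqref{eq:var} shows that the conditional QFI is at least $\delta^2r_\nu^2Q_D(V)$. Lemma \ref{lem:basic}(c) now gives \eqref{eq:node}.

Finally, write $V=\{j+1,\dots,j'-1\}$. Consider the interior intervals $W$ of leaves whose left neighbour lies below $\nu j$ and whose right neighbour lies below $\nu j'$. They all satisfy \eqref{eq:node}, and by \eqref{eq:weights} their weights $w_{|W|}$ sum to $w_{|V|}/r_\nu$. No $W$ arises from two pairs $(\nu,V)$, because $\nu$ is the lowest common ancestor of the two neighbours of $W$. Hence
\begin{align}
m^KS(D')\ge\sum_\nu p_\nu\delta^2r_\nu\sum_Vw_{|V|}Q_D(V)=S(D)\sum_\nu mr_\nu\,\delta^2p_\nu.
\end{align}
There are $mr_\nu$ leaves below $\nu$, so the last sum is the sum of $T$ over all $m^K$ paths. The lemma follows from \eqref{eq:T}.
\end{proof}

\subsection{Lower bounds using boosting at all scales}

We now use the concatenation with repetition codes from \cite{OR}. Our code is a union over repetition lengths $r$ and cyclic shifts, in which the share of the length $r$ is roughly proportional to $1/r$. Local flags let the surviving qubits identify the length and the shift that they see.

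\begin{theorem}\label{thm:code}
For every $\eps_0>0$ there is a $\Lambda_0$ with the following property. For all $n>t$ with $\Lambda\ge\Lambda_0$, there is a binary code $C$ of length $n$ such that
\begin{align}
\eta_t(\psi_C)\ge(1-\eps_0)\frac{\pi^2}{8\Lambda}.
\end{align}
\end{theorem}
\begin{proof}
Fix $0<\eps<1/12$. Lemmas \ref{lem:gauss} and \ref{lem:tree} give a bounded labelled code $D\subseteq\Sigma^N$ with $S(D)>\pi^2/2-\eps$. By \eqref{eq:var}, the score is lower semicontinuous in the labels, so we may take them to be rational. Below, all constants depend only on $\eps$, and $o(1)$ refers to $\Lambda\to\infty$. Note that $n\ge e^\Lambda$.

\emph{Cells.} A \emph{letter} is a triple consisting of a flag $f\in\{0,\dots,N\}$, a symbol $x\in\Sigma$, and a padding value in $\{1,\dots,2|D|\}$. We encode a letter as a header followed by a body.

The header lists the bits of the letter, writing each as $0011$ or $1100$. It has a constant length $h$, its $Z$ values sum to zero, and it can be decoded after any one bit flip. The body is a fixed string of $B$ bits whose $Z$ values sum to $Bg_f(x)$, where we set $g_0=0$. Put $b=h+B$. We choose the constant $B$ so that all these strings exist and $B\ge(1-\eps)(b+1)$.

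Divide the ring into $n'$ cells of $b$ or $b+1$ consecutive qubits, which is possible for $n\ge b^2$. Each cell holds one letter, and any spare qubit is set to zero. Decoding the flag of a cell is a diagonal measurement on that cell.

\emph{Components.} Put
\begin{align}
r_-=\left\lceil\frac{n-t}{2N(b+1)}\right\rceil,\qquad
r_+=\left\lfloor\frac{\eps n'}N\right\rfloor,\qquad
r_*=\left\lfloor\frac{r_+}{3N}\right\rfloor.
\end{align}
For large $\Lambda$ we have $r_-\le r_*\le r_+$ and $r_*=\Omega(n)$. For $r_-\le r\le r_+$, let
\begin{align}
k_r=\left\lfloor\frac{n'-1}{Nr}\right\rfloor\ge(1-\eps)\frac{n'}{Nr}.\label{eq:kr}
\end{align}
A \emph{frame} of scale $r$ consists of $Nr$ consecutive cells with flags $1^r2^r\cdots N^r$ and symbols $x_1^rx_2^r\cdots x_N^r$ for some $x\in D$, where exponents denote repetition. The code $C$ is the union of two kinds of components.
\begin{itemize}
\item For $r_-\le r\le r_+$ and $s\in\mathbb Z_{n'}$, the component $C_{r,s}$ has $k_r$ consecutive frames of scale $r$, starting at cell $s$. Each frame carries an arbitrary codeword of $D$. The remaining cells, of which there are between $1$ and $Nr$, have flag $0$ and a fixed symbol.
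\item For $1\le j\le b+1$, the component $C_j$ has flag $0$ and a fixed symbol in every cell. After encoding, the $j$th qubit of each cell that has one may be flipped freely.
\end{itemize}
The flags show that each $C_{r,s}$ is disjoint from every other component.

In each component $C_\gamma$, the string of padding values ranges independently over a set $Y_\gamma$, which we use to control the size of the component. Define target shares
\begin{align}
p_{r,s}=\frac{1-2\eps}{n'r\Lambda},\qquad p_j=\frac\eps{b+1},
\end{align}
and add $\eps$ to the single share $p_{r_*,0}$. Since $r_+/r_-\le4\eps e^\Lambda$, we have $\sum_{r=r_-}^{r_+}1/r\le1+\ln(r_+/r_-)\le\Lambda$. The shares therefore sum to at most one.

For a fixed padding string, the component $C_\gamma$ has some number $m_\gamma\le|D|^{n'}$ of words. Choose any $Y_\gamma$ of size $\lfloor p_\gamma(2|D|)^{n'}/m_\gamma\rfloor$. For large $\Lambda$, the number being rounded is at least $2^{n'}/n^3$, which tends to infinity. Also $|C|\le(2|D|)^{n'}$. Hence, uniformly in $\gamma$,
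\begin{align}
|C_\gamma|/|C|\ge(1-o(1))\,p_\gamma.\label{eq:shares}
\end{align}

\emph{Conditioning on flags.} Suppose that we measure the flags of a run of cells inside an arc $W$ and obtain
\begin{align}
f^{\alpha}\,(f+1)^r\cdots(f+\ell)^r\,(f+\ell+1)^{\alpha'},\qquad 1\le\alpha,\alpha'\le r,\label{eq:pattern}
\end{align}
where $V=\{f+1,\dots,f+\ell\}$ is an interior interval of $\{1,\dots,N\}$. This outcome determines $r$ and the position of a frame. In terms of letters, the codewords with this outcome form a Cartesian product. One factor is the $r$-fold repetition of $D$ in the symbols of that frame, and the other is a set of values for everything else.

The encoding of letters is an isometry on each cell. It turns the sum of $Z$ over a cell with flag $j$ and symbol $x$ into $Bg_j(x)$ plus a constant. Moreover, $W$ contains all $r$ copies of each symbol indexed by $V$. Carrying an optimal observable for $Q_D(V)$ through these isometries, and multiplying it by $Br$, we find that the conditional QFI of $W$ is at least
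\begin{align}
(Br)^2Q_D(V).\label{eq:conditional}
\end{align}

Now let $W$ be an arc of length $L\ge n-t$. Its whole cells form a run of $L'\ge L/(b+1)-2$ cells. There are three cases.

\emph{Short arcs, with $L\le\Lambda^{1/3}$.} Take any qubit of $W$, say the $j$th of its cell. Flipping it preserves $C_j$, so its Pauli operator $X$ has $\<X\>\ge|C_j|/|C|=\Omega(1)$. Lemma \ref{lem:basic}(a), applied to its Pauli operator $Y$, gives $Q(W)\ge4\<X\>^2=\Omega(1)$. This exceeds $\pi^2L^2/(2\Lambda)$ for large $\Lambda$.

\emph{Long arcs, with $L'>r_+$.} In $C_{r_*,0}$, successive frames start at most $2Nr_*$ cells apart. Since $L'\ge3Nr_*$, the arc contains one of these frames entirely. Measure the flags of its cells. By \eqref{eq:shares}, the outcome $1^{r_*}\cdots N^{r_*}$ has probability at least $(1-o(1))\eps$. It has the form \eqref{eq:pattern} with $V=\{2,\dots,N-1\}$, and $Q_D(V)>0$ because $S(D)>0$. Lemma \ref{lem:basic}(c) and \eqref{eq:conditional} give $Q(W)=\Omega(n^2)$. This again exceeds $\pi^2L^2/(2\Lambda)$ for large $\Lambda$.

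\emph{All other arcs.} Put $\lambda=L'-1$. Then $\lambda<r_+$ and $\lambda\ge(1-o(1))L/(b+1)$, which tends to infinity. Measure the flags of all $L'$ cells. For given $r$ and $V$ with $|V|=\ell$, the outcomes \eqref{eq:pattern} correspond to the solutions of $\alpha+\alpha'+\ell r=L'$, so their number is
\begin{align}
\tau_\ell(r)=\bigl(r-|\lambda-(\ell+1)r|\bigr)_+.
\end{align}
The graph of $\tau_\ell$ is a triangle with base $[\lambda/(\ell+2),\lambda/\ell]$ and height $\lambda/(\ell+1)$. Its area is $w_\ell\lambda^2$. Since $\ell+2\le N$, every integer in the base lies in $[r_-,r_+]$ for large $\Lambda$. Therefore
\begin{align}
\sum_{r=r_-}^{r_+}\tau_\ell(r)=w_\ell\lambda^2+O(\lambda).
\end{align}

Each of these outcomes occurs in $C_{r,s}$ for exactly $k_r$ shifts $s$. By \eqref{eq:kr} and \eqref{eq:shares}, its probability is at least $(1-o(1))(1-\eps)(1-2\eps)/(Nr^2\Lambda)$. Lemma \ref{lem:basic}(c) and \eqref{eq:conditional} now give
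\begin{align}
Q(W)&\ge(1-o(1))(1-\eps)(1-2\eps)\,\frac{B^2\lambda^2}{N\Lambda}\sum_{V\text{ interior}}w_{|V|}Q_D(V)\notag\\
&\ge(1-o(1))(1-\eps)^3(1-2\eps)\Bigl(\frac{\pi^2}2-\eps\Bigr)\frac{L^2}\Lambda.
\end{align}
All error terms are uniform in $n$, $t$ and $W$. Dividing by $4L^2$, and taking first $\eps$ small and then $\Lambda$ large, proves the theorem.
\end{proof}

\begin{corollary}
Equation \eqref{eq:main} holds, both over all states and over the probe states of binary codes. The constant $\pi^2/2$ in Theorem \ref{thm:sumrule} cannot be replaced by a smaller constant independent of $n$.
\end{corollary}
\begin{proof}
Combine Corollary \ref{cor:upper} with Theorem \ref{thm:code}. A smaller constant in the sum rule would, through the first inequality of Corollary \ref{cor:upper}, contradict Theorem \ref{thm:code}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Stabilizer states and boosted CSS codes}

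When $C$ is linear, $|\psi_C\>$ is a stabilizer state. Novak and Rengaswamy \cite{NR} expressed the noiseless QFI of such states through the weight-two codewords of the dual code, and Shettell and Markham \cite{SM} gave an analogous count for graph states. The same structure limits the performance of stabilizer states under bursts.

\begin{theorem}\label{thm:stab}
Let $1\le t<n$.
\begin{enumerate}
\item[(a)] Every pure stabilizer state has $\eta_t\le4/\Lambda^2$.
\item[(b)] Let $K=\lfloor\Lambda/\ln2\rfloor+1$. If $n-t\ge4K$, then some linear code has $\eta_t\ge1/(16K)^2$.
\item[(c)] Every mixture of stabilizer states satisfies the sum rule with $2n$ in place of $\pi^2n/2$. It therefore has $\eta_t\le1/(2(\Lambda-3))$ when $\Lambda>3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a stabilizer state $|\psi\>$, call qubits $j$ and $k$ equivalent if $Z_j|\psi\>=\pm Z_k|\psi\>$. Inequivalent qubits have $\<Z_jZ_k\>=0$, since every Pauli expectation is $0$ or $\pm1$. If $j\in W$ is equivalent to some $k\notin W$, we can cancel $Z_j|\psi\>$ by adding $\mp Z_k$ to $H_W$. Doing so for every such $j$ and using Lemma \ref{lem:basic}(b), we get
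\begin{align}
Q(W)\le4\sum_{P\subseteq W}|P|^2,\label{eq:classes}
\end{align}
where $P$ ranges over the equivalence classes.

For (a), suppose that $\eta=\eta_t>0$. By \eqref{eq:classes}, every arc of length $\ell\ge n-t$ satisfies $\sum_{P\subseteq W}\min\{1,|P|^2/(\eta\ell^2)\}\ge1$. Sum this over the $n$ starting points of the arc. Each class is counted at most $\ell$ times, so
\begin{align}
\frac n\ell\le\sum_P\min\Bigl\{1,\frac{|P|^2}{\eta\ell^2}\Bigr\}.
\end{align}
Now sum over $n-t\le\ell\le n$, and bound each sum on the right by an integral over $\ell\in(0,\infty)$. This gives $n\Lambda\le\sum_P2|P|/\sqrt\eta=2n/\sqrt\eta$, as required.

For (b), put $r_k=\lfloor2^k(n-t)/(4K)\rfloor\ge2^k(n-t)/(8K)$ for $0\le k<K$. Group the qubits congruent to $k$ modulo $K$, in order, into GHZ blocks of size $r_k$, and set leftover qubits to $|0\>$. This is the probe state of a linear code. The length $\ell$ of a surviving arc satisfies $2^k(n-t)\le\ell<2^{k+1}(n-t)$ for some $k<K$. The arc contains an interval of length at least $\ell/2\ge2Kr_k$, and hence a whole block of size $r_k\ge\ell/(16K)$. That block alone has QFI $4r_k^2$.

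For (c), a class of size $r$ lies in at most $(\ell-r+1)_+$ intervals of length $\ell$. Telescoping gives $\sum_{\ell\ge r}(\ell-r+1)w_\ell=1/(2r)$. So \eqref{eq:classes} yields $\sum_Ww_{|W|}Q(W)\le2\sum_P|P|=2n$. The bound passes to mixtures by convexity of the QFI, and Corollary \ref{cor:upper} gives the last claim.
\end{proof}

Choosing a stabilizer state at random therefore still loses an asymptotic factor of at least $\pi^2/4$ against the codes of Theorem \ref{thm:code}.

\subsection{Boosted codes for bursts of known length}

The logarithm in \eqref{eq:main} comes from not knowing the length of the burst. When only its position is unknown, simple boosted codes leave much less room for improvement.

Let $\mathscr C$ be the least constant such that $|f(0)|\le\mathscr C\int_{\mathbb R}|f|$ for all entire functions $f$ of exponential type at most $\pi$ that are integrable on $\mathbb R$. H\"ormander and Bernhardsson \cite{HB} showed that $\mathscr C=0.5409288\ldots$, and the extremal function is characterized in \cite{BORS}.

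\begin{proposition}\label{prop:known}
Every state of $n$ qubits satisfies $\sum_WQ(W)\le4\mathscr C^2(\ell+1)^2n$, where the sum runs over the intervals of length $\ell$. Consequently, if $\ell\to\infty$ and $\ell/n\to0$, then
\begin{align}
\frac14-o(1)\le\max_\rho\ \min_{\substack{W\text{ an arc}\\|W|=\ell}}\frac{Q_\rho(W)}{4\ell^2}\le\mathscr C^2+o(1),
\end{align}
where $\mathscr C^2<0.2927$.
\end{proposition}
\begin{proof}
By the Hahn-Banach theorem, there is a function $\chi$ with $|\chi|\le\mathscr C$ such that $f(0)=\int f\chi$ for all $f$ as above. By symmetrizing, we may take $\chi$ real and even. Put $L=\ell+1$, and let $T$ be the Fourier multiplier with symbol $L\chi(L\omega/2\pi)$. It preserves real functions and has norm at most $L\mathscr C$ on $L^2(\mathbb R)$.

If $\varphi$ is smooth and supported in $(s-L/2,s+L/2)$, then $f(\xi)=\hat\varphi(2\pi\xi/L)e^{2\pi i\xi s/L}$ is integrable and has type at most $\pi$. Hence $(T\varphi)(s)=\int f\chi=\int\varphi$. By approximation in $L^2$, the function $c_j=T1_{[j-1,j]}$ equals $1$ at almost every $s$ for which $[j-1,j]\subset(s-L/2,s+L/2)$.

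Let $G_s=\sum_jc_j(s)Z_j$. For an interval $W$ of length $\ell$, Lemma \ref{lem:basic}(b) gives $Q(W)\le4\<G_s^2\>$ for almost every $s$ within $1/2$ of the midpoint of $W$. These ranges of $s$ are disjoint for different $W$. On a basis state with step function $z$, we have $\int\<G_s^2\>ds=\|Tz\|_2^2\le L^2\mathscr C^2n$. This proves the first claim, and dividing by the number $n-\ell+1$ of intervals gives the upper bound.

For the lower bound, divide the ring into GHZ blocks with lengths between $(1-o(1))\ell/2$ and $\ell/2$. Every arc of length $\ell$ contains a whole block.
\end{proof}

In this regime, no state improves on a product of GHZ blocks by more than an asymptotic factor $4\mathscr C^2<1.171$.

\section{Discussions}\label{sec:discussions}

We have found the asymptotic cost of protecting a field sensor against cyclic bursts of unknown position and length. As $\Lambda\to\infty$, the best probe guarantees a fraction $(1+o(1))\pi^2/(8\Lambda)$ of the Heisenberg limit of the survivors. Probe states from nonlinear codes attain this fraction, while those from linear codes guarantee only $O(1/\Lambda^2)$.

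The geometry matters for \eqref{eq:main}. The formula also holds on an open chain in which any interval of length at least $n-t$ may be the surviving set, since the upper bound uses only intervals. It does not hold for a single burst that cannot wrap around. In that model the survivors always include an end of the chain, and GHZ blocks of lengths $1,2,4,\dots$, laid inward from both ends, guarantee a constant fraction of the Heisenberg limit.

Our construction is asymptotic, and the threshold $\Lambda_0$ that the proof gives is very large. Also, the QFI describes local estimation over many repetitions. In our codes, the QFI that we certify for a typical arc comes from the runs in which the measured scale is comparable to the length of that arc. We make no claim about the precision of a single run.

Several problems remain open. First, Proposition \ref{prop:known} leaves a gap between $1/4$ and $\mathscr C^2$ for bursts of known length. Second, we have not determined the best constant for bursts that cannot wrap around. Third, it would be useful to find probes that exceed the stabilizer bounds of Theorem \ref{thm:stab} at moderate sizes, with simple preparation and measurement. Fourth, one can ask for the sharp sum rule on planar arrays, where the surviving region is a disc or a square.

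\end{document}
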